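# Safe importance sampling from an envelope of densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen & Zhou (2000) showed that sampling from a mixture $\sum_j\alpha_jp_j$, with the components as optimally weighted control variates, gives asymptotic variance at most $\min_j\sigma_j^2/\alpha_j$. Here $\sigma_j^2$ is the variance under $p_j$ alone. We multiply this bound by $S=\int\max_j\alpha_jp_j$, which is below one unless the supports are disjoint, and can be arbitrarily small. We then attain the new constant within a factor $1+\epsilon$ without knowing any coefficients. The estimator is exactly unbiased, and the number of function evaluations it needs does not depend on the integrand. No unbiased method, however adaptive, has a constant below $S$. Allowing bias gains at most a factor $e$ in the large sample limit. These results hold for every finite list of densities and, with equal weights, for every compact set in the interior of an exponential family. For Gaussian densities the required sample size depends on the family only through $S$ and the dimension, and not through the number of densities.

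KEY WORDS: control variates, minimax regret, Monte Carlo, multiple importance sampling, Shtarkov integral, variance reduction

## 1 Introduction

Our goal is to estimate

$$I=\int_{\mathcal D}f(x)q(x)\,dx, \tag{1}$$

where $q$ is a density on $\mathcal D\subseteq\mathbb R^d$ and the cost lies in evaluating $f$. We have candidate importance sampling densities $p_1,\dots,p_m$, and we do not know which of them suits $f$. Their asymptotic variances $\sigma_j^2$ may be anything from zero to infinity.

Theorem 2 of Owen & Zhou (2000) protects against a bad choice. Sample from $p_\alpha=\sum_j\alpha_jp_j$ and use the $p_j$ as control variates. With optimal coefficients $\beta^*$, the asymptotic variance satisfies

$$\sigma^2_{p_\alpha,\beta^*}\le\min_{1\le j\le m}\sigma_j^2/\alpha_j. \tag{2}$$

With equal weights this protection costs a factor of $m$, however much the densities overlap. The bound says nothing about a continuum of candidates, and it uses coefficients that depend on the unknown integrand.

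This paper finds the best constant in a bound of this form. It is

$$S=\int\max_j\alpha_jp_j(x)\,dx\le1 .$$

With optimal coefficients, sampling from the normalized maximum of the $\alpha_jp_j$ gives the bound $S\min_j\sigma_j^2/\alpha_j$. That step is short. Most of the work goes into two further results. The first is an unbiased estimator, using only values of the integrand, with

$$n\operatorname{Var}(\hat I)\le(1+\epsilon)\,S\min_j\sigma_j^2/\alpha_j \tag{3}$$

for every integrand, once $n$ exceeds a threshold determined by $\epsilon$ and the weighted densities. The second is that no unbiased method can replace $(1+\epsilon)S$ by a number below $S$.

The bound (3) has no additive remainder and needs no moments beyond the one it displays. It also extends to infinite families. For example, take any compact $k$-parameter exponential family of Gaussian densities, and put $S=\int\max_\theta p_\theta$. Then we come within a factor $(1+\epsilon)S$ of the best member whenever $n\ge C\epsilon^{-5}k^2S\log(2S)$. Throughout, $C$ denotes an absolute constant whose value may change.

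### 1.1 Outline

Section 2 gives notation and defines the regret of a method. Section 3 treats optimal coefficients. Theorem 1 there gives the exact constant for every positive sampling density, and Example 1 shows that all mixtures can be far from the best.

Section 4 removes the need to know the coefficients. Theorem 2 there is the finite sample bound behind (3).

Section 5 proves lower bounds, for unbiased methods in Theorem 3 and for arbitrary methods in Theorem 4.

Section 6 combines the upper and lower bounds in Theorem 5, for finite lists and exponential families. Section 7 gives examples that mark the limits of these results.

### 1.2 Background

The bound (2) extends a result of Hesterberg (1995) on defensive mixtures. He & Owen (2014) let each competitor use control variates too, keeping the factor $1/\alpha_j$. They and Li, Tan & Chen (2013) choose $\alpha$ from a pilot sample. That can help on a given integrand, but by Theorem 3 no unbiased version of it beats $S$ uniformly. Kondapaneni et al. (2019) find the optimal weights for the multiple importance sampling of Veach & Guibas (1995). Their points are still distributed as a mixture.

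The closest finite sample result is Theorem 1 of Wang & Li (2026). On a finite domain it gives an unbiased linear rule with variance at most $\sigma^2_{p,\beta^*}/(n-m)$, for a positive sampling distribution $p$ and any $m$ control variates. For short lists on finite domains, it combines with our Theorem 1 to give less overhead than our Theorem 2. It needs $n$ to exceed the number of independent control variates, however. Section 7 gives a family for which every linear rule fails.

The pointwise maximum is an old device. Shtarkov (1987) showed that its normalization minimizes the largest density ratio, and Dandapanthula et al. (2026) use this fact under the name envelope sampling. Cohen (2015) takes the maximum of several inclusion probabilities to sample a known finite population for several objectives. Her Theorem 3.1 is a nonadaptive counterpart of inequality (14) below.

Section 4 borrows from active regression. Chen & Price (2019) sample from an envelope of normalized squared functions, and redraw a design until it is well conditioned. Choosing a control variate by minimizing an empirical variance is studied by Belomestny et al. (2022).

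Our contribution is the value of the minimax constant in (2), over adaptive methods that do not know the integrand. We also give an estimator that approaches it. That estimator measures each pair of candidates in its own norm and then refits with clipping, which frees its sample size from $m$ for many families.

## 2 Notation and regret

Write $F=fq$. Integrals are over $\mathcal D$ with respect to Lebesgue measure, and $\|\cdot\|$ is the $L^2$ norm. We take $q>0$ on $\mathcal D$, so that any function can occur as $F$. The upper bounds do not use this.

The candidates are densities $p_\theta$ with weights $\alpha_\theta>0$, indexed by a compact metric space $\Theta$. We assume that $\alpha_\theta$ is continuous in $\theta$, and that $p_\theta(x)$ is continuous in $\theta$ for each $x$. A finite list is the case $\Theta=\{1,\dots,m\}$. Put

$$w_\theta=\alpha_\theta p_\theta,\qquad M=\max_\theta w_\theta,\qquad S=\int M,\qquad \bar p=M/S .$$

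We assume $S<\infty$, and we shrink $\mathcal D$ so that $M>0$. We call $\bar p$ the envelope density.

The weights need not sum to one, since rescaling them leaves (3) unchanged. By *equal weights* we now mean $\alpha_\theta\equiv1$. On that scale (2) gives the constant $m$, while $1\le S\le m$.

With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, let

$$\sigma_\theta^2(F)=\int\frac{(F-Ip_\theta)^2}{p_\theta},\qquad \sigma_*^2(F)=\inf_\theta\frac{\sigma_\theta^2(F)}{\alpha_\theta}.$$

Let $\mathcal F$ be the set of integrable Borel functions with $\sigma_*^2(F)<\infty$.

A *method* evaluates $F$ at $n$ points and returns $\hat I$. Each point, and the answer, may be any measurable function of a random seed and the values already seen. The *regret* of the method is the smallest $R\in[0,\infty]$ such that

$$nE(\hat I-I)^2\le R\,\sigma_*^2(F)\quad\text{for all }F\in\mathcal F,$$

with $R=\infty$ when no finite value works. A method is unbiased if $E\hat I=I$ on $\mathcal F$. Let $R_n$ be the infimum of the regret over unbiased methods, and $R_n'$ the infimum over all methods. Only evaluations of $F$ are counted. Computations involving just the $p_\theta$ are free.

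## 3 Envelope sampling

In this section the list is finite and, as in (2), the optimal coefficients are given. For a density $p>0$, let $\sigma^2_{p,\beta}$ be the variance under $p$ of $(F-\sum_j\beta_jp_j)/p$. Let $\sigma^2_{p,\beta^*}$ be its minimum over $\beta$.

**Theorem 1** *For a finite list and a density $p>0$, the smallest $R$ such that $\sigma^2_{p,\beta^*}\le R\sigma_*^2(F)$ on $\mathcal F$ is $\operatorname{ess\,sup}M/p$. This is at least $S$, with equality only when $p=\bar p$ almost everywhere. In particular,*

$$\sigma^2_{\bar p,\beta^*}\le S\min_{1\le j\le m}\sigma_j^2/\alpha_j. \tag{4}$$

**Proof:** Take $\beta_j=I$ and the other coefficients zero. Then

$$\sigma^2_{p,\beta}=\int\frac{(F-Ip_j)^2}{p}\le\Big(\operatorname{ess\,sup}\frac Mp\Big)\int\frac{(F-Ip_j)^2}{w_j},$$

which gives the upper bound.

Now let $0<b<\operatorname{ess\,sup}M/p$. For some $j$, the set $A=\{w_j>bp\}$ has positive measure. Split it into $m+2$ pieces of positive measure. There is a nonzero function $u$, constant on the pieces and zero off $A$, satisfying the $m+1$ linear conditions $\int up=0$ and $\int up_l=0$ for $1\le l\le m$.

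For $F=up$ we have $I=0$, and $F/p=u$ is orthogonal under $p$ to the constants and to every $p_l/p$. Hence $\sigma^2_{p,\beta^*}=\int u^2p$. Also $\sigma_j^2/\alpha_j=\int u^2p^2/w_j\le b^{-1}\int u^2p$. So $R\ge b$.

Finally, $M/p$ has mean $S$ under $p$. Its essential supremum is therefore at least $S$, with equality only if it is constant almost everywhere. □

When $\sum_j\alpha_j=1$ we have $M\le p_\alpha$. Thus $S\le1$, with equality only if $p_jp_l=0$ almost everywhere for all $j\ne l$. In every other case (4) has a strictly smaller constant than (2).

To sample from $\bar p$, draw $j$ with probability $\alpha_j$ and draw $X$ from $p_j$. Keep $X$ only if $j$ is the first index with $w_j(X)=M(X)$. These are the points used by the maximum heuristic of Veach & Guibas (1995). They make up a fraction $S$ of the mixture sample on average, and $f$ need not be evaluated at the others.

### 3.1 Failure of mixture sampling

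No choice of mixing proportions can replace the envelope.

**Example 1** *Let $\mathcal D=\mathbb R^2$, with equal weights. Let $p_\theta$ be the standard Gaussian density shifted to $\theta$, where $\Theta$ is a closed subset of the circle $|\theta|=b>0$.*

Here $M(x)\le(2\pi)^{-1}e^{-(|x|-b)^2/2}$, so

$$S\le\int_0^\infty re^{-(r-b)^2/2}\,dr\le e^{-b^2/2}+b\sqrt{2\pi}.$$

Let $p$ be a mixture of the $p_\theta$ with mixing distribution $\gamma$. By dominated convergence,

$$\frac{p(r\theta)}{p_\theta(r\theta)}=\int e^{r(\theta^{T}\theta'-b^2)}\,d\gamma(\theta')\longrightarrow\gamma(\{\theta\})\quad\text{as }r\to\infty .$$

If $\Theta$ has $m$ points, then $\operatorname{ess\,sup}M/p\ge m$ for every mixture. With $b=6$ and $m=360$, the best mixture has constant $360$, while the envelope has constant below $15.1$. If $\Theta$ is the whole circle, $M/p$ is unbounded for every mixture, and the bound on $S$ still holds.

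## 4 Estimating the control variate

The proof of (4) uses just one control variate, a multiple of the best density. We will estimate that function directly, instead of estimating $m$ coefficients.

For $t=(c,\theta)\in\mathbb R\times\Theta$, write $h_t=cp_\theta$ and $w_t=w_\theta$. Define

$$L(t)=\int\frac{(F-h_t)^2}{w_t},\qquad Q(t)=\int\frac{(F-h_t)^2}{M}\le L(t).$$

Then $L(I,\theta)=\sigma_\theta^2/\alpha_\theta$. Sampling from $\bar p$ with control variate $h_t$ has asymptotic variance at most $SQ(t)$. So we seek a random $t$ for which $EQ(t)$ is not much above $\inf L$.

### 4.1 Caps and dimension

Fix one of the following two choices, the same for all pairs $t,t'$:

$$W=\tfrac12(w_t+w_{t'})\qquad\text{or}\qquad W=M.$$

In either case $\frac12(w_t+w_{t'})\le W\le M$. Define

$$\rho(t,t')^2=\int\frac{(h_t-h_{t'})^2}{W},\qquad \phi_{tt'}=\frac{|h_t-h_{t'}|}{\rho(t,t')\sqrt W}\quad\text{when }\rho(t,t')>0,$$

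so that $\|\phi_{tt'}\|=1$. The Cauchy–Schwarz inequality gives

$$\frac{(h_t-h_{t'})^2}{W}\le2\frac{(F-h_t)^2}{w_t}+2\frac{(F-h_{t'})^2}{w_{t'}},\qquad |c-c'|\le\sqrt S\,\rho(t,t'). \tag{5}$$

Take $F=0$ in the first inequality. It shows that $(h_t-h_{t'})^2/W$ is continuous in $(t,t')$ even where $W=0$, and is locally dominated by a multiple of $M$. Hence $\rho$ is finite and continuous.

An *$\eta$-cap* is a function $K$, positive almost everywhere, with mass $T=\int K\in[1,\infty)$, such that

$$\big\|(\phi_{tt'}-\sqrt K)_+\big\|\le\eta\quad\text{whenever }\rho(t,t')>0. \tag{6}$$

The *pseudo-dimension* of a class of functions is the largest number of pairs $(x_i,y_i)$ on which the indicators $1\{\psi(x_i)>y_i\}$ take all possible patterns as $\psi$ runs through the class. It does not increase when each value $\psi(x)$ is passed through a monotone map, which may depend on $x$ but not on $\psi$.

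We say that the family has *dimension at most* $v\ge1$ if both $\{h_t-h_{t'}\}$ and $\{(h_t-h_{t'})^2/W\}$ have pseudo-dimension at most $v$. Both classes are closed under multiplication by positive constants.

We use two published facts about a class of pseudo-dimension at most $v$. Write $P$ for expectation and $P_n$ for the average over $n$ independent draws. The constants $C_1$ and $C_2$ are absolute.

**(E1)** Suppose that every $\psi$ takes values in $[0,1]$ and has $P\psi\ge\nu$, where $0<\nu\le1/4$. If $n\ge C_1v\nu^{-1}\log(1/\nu)$, then with probability at least $1/2$, every $\psi$ has $P_n\psi\ge P\psi/2$. This follows from the uniform bound $|P_n\psi-P\psi|\le(P_n\psi+P\psi+\nu)/5$ of Haussler (1992) and Li, Long & Srinivasan (2001).

**(E2)** If $|\psi|\le\Psi$ for every $\psi$, then $E\sup_\psi(P_n\psi-P\psi)^2\le C_2v\,P\Psi^2/n$. See Theorems 2.6.7 and 2.14.1 of van der Vaart & Wellner (1996).

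Our classes depend continuously on parameters in separable spaces, so the measurability conditions of these results hold.

### 4.2 The estimator

Let $0<\epsilon\le1$ and $\eta=\epsilon/800$. Given an $\eta$-cap $K$, put

$$\pi=K/T,\qquad n_1=\lceil4C_1vT\log(4T)\rceil,\qquad n_2=\lceil C_2vT/\eta^2\rceil,\qquad n_0=n_1+n_2.$$

The three stages below use independent random numbers.

**Stage 1.** Draw $Y_1,\dots,Y_{n_1}$ independently from $\pi$. Redraw the whole set until

$$\frac1{n_1}\sum_{i=1}^{n_1}\frac{(h_t-h_{t'})^2}{W\pi}(Y_i)\ge\frac{\rho(t,t')^2}{8}\quad\text{for all }t,t'. \tag{7}$$

This condition does not involve $F$. Evaluate $F$ at the accepted points, and let $t_0$ minimize

$$\hat L(t)=\frac1{n_1}\sum_{i=1}^{n_1}\frac{(F-h_t)^2}{w_t\pi}(Y_i).$$

**Stage 2.** Put

$$g=\frac{F-h_{t_0}}{\sqrt M},\qquad u_t=\frac{h_t-h_{t_0}}{\sqrt M},\qquad\rho_t=\rho(t,t_0).$$

Let $\tilde u_t$ be $u_t$ clipped pointwise to $[-\rho_t\sqrt K,\rho_t\sqrt K]$. Draw $Y_1',\dots,Y_{n_2}'$ independently from $\pi$. Let $t_1=(c_1,\theta_1)$ minimize

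$$J(t)=\|u_t\|^2-2\hat B(t)+\eta\rho_t^2,\qquad\text{where }\hat B(t)=\frac1{n_2}\sum_{i=1}^{n_2}\frac{g\tilde u_t}{\pi}(Y_i').$$

**Stage 3.** Draw $X_1,\dots,X_{n-n_0}$ independently from $\bar p$, and return

$$\hat I=c_1+\frac1{n-n_0}\sum_{i=1}^{n-n_0}\frac{F(X_i)-h_{t_1}(X_i)}{\bar p(X_i)}. \tag{8}$$

**Theorem 2** *Let $0<\epsilon\le1$. Suppose that, for one choice of $W$, the family has dimension at most $v<\infty$ and an $(\epsilon/800)$-cap of mass $T$. Then $n_0\le CvT(\epsilon^{-2}+\log T)$. For every $n>n_0$, the estimate (8) uses $n$ evaluations of $F$, and for every $F\in\mathcal F$,*

$$E\hat I=I,\qquad \operatorname{Var}(\hat I)\le\frac{(1+\epsilon)S}{n-n_0}\,\inf_{\theta\in\Theta}\frac{\sigma_\theta^2}{\alpha_\theta}. \tag{9}$$

**Proof:** The bound on $n_0$ follows from its definition. Fix $t^*=(I,\theta)$ with $L^*=L(t^*)<\infty$.

*The design is accepted with probability at least $1/2$.* By (6), $\|\min(\phi_{tt'},\sqrt K)\|\ge1-\eta\ge1/2$. So each function $\min(\phi_{tt'}^2/K,1)$ has mean at least $1/(4T)$ under $\pi$. These functions form a class of pseudo-dimension at most $v$. By (E1), with probability at least $1/2$ all their sample means are at least $1/(8T)$. Since $\phi_{tt'}^2/\pi=T\phi_{tt'}^2/K$, this implies (7). Pairs with $\rho(t,t')=0$ satisfy (7) trivially.

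*The minimizers exist.* Combining (5) and (7) gives

$$\rho(t,t')^2\le16\big(\hat L(t)+\hat L(t')\big). \tag{10}$$

The function $\hat L$ is lower semicontinuous. If it is finite anywhere, then (10) and the second part of (5) show that its sublevel sets are compact. If it is nowhere finite, any $t_0$ will do.

The function $J$ is continuous. For fixed data, $|\hat B(t)|$ is at most a constant times $\rho_t$, so $J$ also has compact sublevel sets. Both minimizers can be chosen measurably (Brown & Purves 1973).

*Stage 1 is accurate up to a constant.* By (10) and the definition of $t_0$, we have $\rho_{t^*}^2\le32\hat L(t^*)$. Without conditioning on (7), the nonnegative variable $\hat L(t^*)$ has mean $L^*$. Conditioning on an event of probability at least $1/2$ at most doubles that mean. Also $\|g\|\le Q(t^*)^{1/2}+\|u_{t^*}\|\le\sqrt{L^*}+\rho_{t^*}$. Therefore

$$E\rho_{t^*}^2\le64L^*,\qquad E\|g\|^2\le81L^*. \tag{11}$$

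*Stage 2 removes the constant.* Condition on Stage 1. Because $W\le M$, we have $|u_t|\le\rho_t\phi_{tt_0}$ when $\rho_t>0$. Then (6) gives $\|u_t-\tilde u_t\|\le\eta\rho_t$. When $\rho_t=0$, the function $\tilde u_t$ is zero and $u_t$ is zero almost everywhere. So for all $t$,

$$\Big|\hat B(t)-\int gu_t\Big|\le\rho_t\Delta,$$

where

$$\Delta=\eta\|g\|+Z,\qquad Z=\sup_{t:\,\rho_t>0}\frac1{\rho_t}\Big|\hat B(t)-\int g\tilde u_t\Big|.$$

At each $x$, the value of $g\tilde u_t/(\rho_t\pi)$ is a monotone function of $(h_t-h_{t_0})/\rho_t$, and that function does not depend on $t$. So these functions form a class of pseudo-dimension at most $v$. They are bounded by $|g|\sqrt K/\pi$, whose mean square under $\pi$ is $T\|g\|^2$. By (E2) and the choice of $n_2$, the conditional mean of $Z^2$ is at most $\eta^2\|g\|^2$. Hence

$$E\Delta^2\le4\eta^2E\|g\|^2. \tag{12}$$

Now $Q(t)=\|g-u_t\|^2$ and $2\rho_t\Delta\le\eta\rho_t^2+\Delta^2/\eta$. It follows that for all $t$,

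$$Q(t)-\Delta^2/\eta\ \le\ J(t)+\|g\|^2\ \le\ Q(t)+2\eta\rho_t^2+\Delta^2/\eta .$$

Use the left inequality at $t_1$, the right one at $t^*$, and $J(t_1)\le J(t^*)$. This gives $Q(t_1)\le L^*+2\eta\rho_{t^*}^2+2\Delta^2/\eta$. By (11) and (12),

$$EQ(t_1)\le(1+128\eta+648\eta)L^*\le(1+\epsilon)L^*. \tag{13}$$

*Stage 3 is unbiased.* Given the first two stages, $\hat I$ has mean $I$ and variance at most $SQ(t_1)/(n-n_0)$. By (13) it is square integrable, so $E\hat I=I$ and $\operatorname{Var}(\hat I)\le(1+\epsilon)SL^*/(n-n_0)$. The estimator does not depend on $t^*$, so we may take the infimum over $\theta$. □

### 4.3 Interpretation of Theorem 2

A pilot sample is normally used to choose a sampling density. Here it chooses a control variate, and the sampling density stays fixed. The control variate removes the part of $F$ that the pilot can see. The envelope guards against spikes that the pilot missed.

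The pilot size does not depend on $F$. If $F$ is a multiple of some $p_\theta$, the estimate is almost surely exact. If all but one of the $\sigma_\theta^2$ are infinite, (9) still holds.

Theorem 2 improves a worst case guarantee. On a particular integrand, a mixture may still have the smaller variance. We have not optimized the constants in $n_0$. Nor do we claim that checking (7) or minimizing $\hat L$ and $J$ is computationally cheap.

## 5 Lower bounds

For a given method, let $\Lambda_F(A)$ be the expected number of evaluations that fall in the set $A$ when the integrand is $F$.

**Theorem 3** *Suppose that an unbiased method with $n$ evaluations has regret at most $R$, where $0<R<\infty$. If $F\in\mathcal F$ and $\sigma_\theta^2(F)<\infty$, then*

$$\Lambda_F(A)\ge\frac nR\int_Aw_\theta\quad\text{for every Borel set }A.$$

*Consequently $R_n\ge S$ for every $n$.*

**Proof:** Put $n_\theta=n\alpha_\theta/R$, so that the method has variance at most $\sigma_\theta^2/n_\theta$ on $\mathcal F$. We may suppose that $a=\int_Ap_\theta>0$. For $z>0$ let $F_z=F+zp_\theta1_A$. Since $\sigma_\theta$ is a seminorm, $\sigma_\theta(F_z)\le\sigma_\theta(F)+z\sqrt a$.

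Run the method on $F_z$ and on $F$ with the same seed, and let $V$ be the difference of the answers. The two runs coincide unless the run on $F$ evaluates a point of $A$. So $\Pr(V\ne0)\le\Lambda_F(A)$. Unbiasedness gives $EV=za$. By the Cauchy–Schwarz inequality,

$$z^2a^2\le\Lambda_F(A)\,EV^2\le\Lambda_F(A)\Big(z^2a^2+\frac{(2\sigma_\theta(F)+z\sqrt a)^2}{n_\theta}\Big).$$

Dividing by $z^2$ and letting $z\to\infty$ gives

$$\Lambda_F(A)\ge\frac{n_\theta a}{1+n_\theta a}. \tag{14}$$

Split $A$ into $r$ pieces of equal probability under $p_\theta$, apply (14) to each, and add. Letting $r\to\infty$ gives $\Lambda_F(A)\ge n_\theta a$, which is the first claim.

Now take $F=0$, for which every $\sigma_\theta^2$ is finite. Given $\theta_1,\dots,\theta_m$, partition $\mathcal D$ according to which $w_{\theta_j}$ is largest. Adding the bounds for the parts gives

$$n\ge\Lambda_0(\mathcal D)\ge\frac nR\int\max_{j\le m}w_{\theta_j}.$$

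Let the $\theta_j$ run through a dense sequence. Monotone convergence gives $R\ge S$. □

Theorem 3 constrains the method at every integrand. If all the $\sigma_\theta^2(F)$ are finite, the expected intensity of evaluations must be at least $nM/R$, however strongly the data favor one density.

A biased method may ignore very rare spikes. In large samples this gains only a constant factor.

**Theorem 4** *For every $n$ and any $\theta_1,\dots,\theta_m\in\Theta$,*

$$R_n'\ge\frac{n}{e(n+m)}\int\max_{j\le m}w_{\theta_j}.$$

*Consequently $\liminf_{n\to\infty}R_n'\ge S/e$.*

**Proof:** Take a method with regret at most $R\in(0,\infty)$, and define $n_\theta$ as above. On $F=0$ it returns zero almost surely. Fix $\theta$ and a set $B$ with $a=\int_Bp_\theta>0$, and put $\lambda=\Lambda_0(B)$.

Split $B$ into $r>n$ pieces of equal probability under $p_\theta$. Form a random set $A$ by including each piece independently with probability $z\in(0,1)$. Let $F=p_\theta1_A$. Then $\sigma_\theta^2(F)\le\int_Ap_\theta$, so the mean squared error, averaged over $A$, is at most $za/n_\theta$.

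Given the seed, suppose that the run on the zero function visits $N\le n$ of the pieces. With probability $(1-z)^N$, none of them is included in $A$. In that case the method returns zero on $F$, while $I$ has conditional mean at least $za(1-n/r)$. Since $EN\le\lambda$, two uses of Jensen's inequality give

$$(1-z)^\lambda z^2a^2(1-n/r)^2\le za/n_\theta .$$

Let $r\to\infty$ and $z\to1/(\lambda+1)$. We obtain $n_\theta a\le e(\lambda+1)$, which also holds when $a=0$.

Add this over the $m$ sets on which the respective $w_{\theta_j}$ is largest. That proves the first claim. For the second, let $n\to\infty$ and then let the $\theta_j$ run through a dense sequence. □

## 6 The minimax constant

We now verify the conditions of Theorem 2. By a *compact exponential family* with $k$ parameters we mean

$$p_\theta(x)\propto\exp(\theta^Ts(x))\,p_0(x),\qquad\theta\in\Theta\subset\mathbb R^k,$$

in a minimal representation, with $\Theta$ a compact subset of the interior of the natural parameter space. Then $S<\infty$. Indeed $\Theta$ lies in the convex hull of finitely many natural parameters $\theta_i$, so that $e^{\theta^Ts}\le\sum_ie^{\theta_i^Ts}$, and the normalizing constants are bounded on $\Theta$.

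**Theorem 5** *Let $0<\epsilon\le1$. Then*

$$S\le R_n\le(1+\epsilon)S$$

*in each of the following cases.*

*(a) The family is any list of $m$ densities, with any weights, and $n\ge C\epsilon^{-3}m\log^2(2m)$.*

*(b) The family is a list of $m$ densities with equal weights, any two of which are at total variation distance at least $\delta\in(0,1]$, and $n\ge C\epsilon^{-5}\delta^{-2}S\log(2S/\delta)\log(2m)$.*

*(c) The family is a compact exponential family with equal weights, and $n\ge C_\Theta\epsilon^{-5}$, where $C_\Theta<\infty$ depends only on the family.*

*(d) The family is as in (c), each $p_\theta$ is log-concave, the components of $s$ are polynomials of degree at most two, and $n\ge C\epsilon^{-5}k^2S\log(2S)$.*

*In particular $R_n\to S$ in all four cases.*

Case (d) includes every compact set of nondegenerate Gaussian densities. It also includes exponential tilts of a log-concave nominal density.

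**Proof:** The lower bound is Theorem 3. If $n\ge2n_0/\epsilon$, then $n/(n-n_0)\le1+\epsilon$, and Theorem 2 gives $R_n\le(1+\epsilon)^2S\le(1+3\epsilon)S$. After replacing $\epsilon$ by $\epsilon/3$, it remains to bound $n_0$.

*Dimension of a list.* Fix two of the densities and $r$ pairs $(x_i,y_i)$. For either class in Section 4.1, the pattern of indicators is determined by the position of $(c,c')$ relative to at most $2r$ lines in the plane. There are at most $9r^2$ such positions. All patterns can occur only if $2^r\le9m^2r^2$. So we may take $v=C\log(2m)$, for either choice of $W$.

*Case (a).* Take $W=M$. Let $K$ be the sum of the squares of an orthonormal basis for the span of the $p_j/\sqrt M$. Then $\phi_{tt'}^2\le K$ almost everywhere, so $K$ is a $0$-cap with $1\le T\le m$. Hence $n_0\le Cm\log(2m)(\epsilon^{-2}+\log m)$, which proves (a).

*A cap from pairwise moments.* In the other cases the weights are equal, and we take $W=(p_\theta+p_{\theta'})/2$. This is a probability density. Write $E_W$ for expectation under it, and put

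$$\tau=\frac{p_\theta-p_{\theta'}}{p_\theta+p_{\theta'}},$$

so that $|\tau|\le1$ and $E_W\tau=0$. Suppose that for some $\kappa\ge1$, every pair satisfies

$$E_W\tau^4\le\kappa\,(E_W\tau^2)^2. \tag{15}$$

With $a=c-c'$ and $b=c+c'$ we have $h_t-h_{t'}=(a+b\tau)W$ and $\rho^2=a^2+b^2E_W\tau^2$. Thus $\phi_{tt'}=\xi\sqrt W$, where $\xi=|a+b\tau|/\rho$ satisfies $E_W\xi^4\le8\kappa$.

Let $K=B^2M$ with $B=\sqrt\kappa/\eta$. Since $M\ge W$ and $(\xi-B)_+\le\xi^2/(4B)$,

$$\big\|(\phi_{tt'}-\sqrt K)_+\big\|^2\le E_W(\xi-B)_+^2\le\frac{8\kappa}{16B^2}\le\eta^2 .$$

So $K$ is an $\eta$-cap of mass $\kappa S/\eta^2$, and $\pi$ is the envelope density itself. Theorem 2 gives

$$n_0\le C\epsilon^{-4}v\kappa S\log(2\kappa S). \tag{16}$$

*Case (b).* The total variation distance is $E_W|\tau|$, so $E_W\tau^2\ge\delta^2$ for distinct densities. Since $\tau^4\le\tau^2$, (15) holds with $\kappa=\delta^{-2}$. Now apply (16).

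*Cases (c) and (d).* Each indicator in the definition of $v$ can be computed from $(s(x),p_0(x),y)$ and $2k+4$ real parameters. This takes $O(k)$ arithmetic operations and comparisons, and two exponentials. A class computed with $r$ parameters, $N$ such operations and two exponentials has VC dimension $O(r^2+rN)$ (Anthony & Bartlett 1999, Theorem 8.14). So we may take $v=Ck^2$.

Let $\Gamma$ be the supremum of $E_\theta\ell^4/(E_\theta\ell^2)^2$ over $\theta\in\Theta$ and nonzero affine functions $\ell$ of $s$. We may restrict the coefficients of $\ell$ to the unit sphere. The ratio is then continuous on a compact set, so $\Gamma<\infty$.

In case (d), $\Gamma\le C$. This is because the $L^4$ norm of a quadratic polynomial under a log-concave probability measure is at most an absolute constant times its $L^2$ norm (Carbery & Wright 2001).

Now $\tau=\tanh(\ell/2)$, where $\ell=\log(p_\theta/p_{\theta'})$ is affine in $s$. We may assume that $\theta\ne\theta'$. Put $\zeta^2=E_\theta\ell^2$. By the Paley–Zygmund inequality, $\ell^2\ge\zeta^2/2$ with probability at least $1/(4\Gamma)$ under $p_\theta$. Hence

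$$E_\theta\tau^2\ge\frac{\tanh^2(\zeta/\sqrt8)}{4\Gamma}\ge\frac{\min(1,\zeta^2)}{C\Gamma},$$

while

$$E_\theta\tau^4\le\min(1,\Gamma\zeta^4/16)\le\Gamma\min(1,\zeta^2)^2 .$$

So $E_\theta\tau^4\le C\Gamma^3(E_\theta\tau^2)^2$, and the same holds under $p_{\theta'}$. Averaging the two gives (15) with $\kappa=C\Gamma^3$. Then (16) proves (c) and (d). □

## 7 Examples

### 7.1 Failure of linear rules

Return to Example 1 with $\Theta$ the whole circle. Theorem 5(d) gives $R_n\to S<\infty$. By Theorem 3 and Section 3.1, an unbiased method whose points are distributed on average as a mixture of the $p_\theta$ has infinite regret.

Every linear rule $\sum_ia_iF(x_i)$ also has infinite regret here. By this we mean a rule whose random nodes and weights do not depend on $F$. Least squares control variate estimates are of this form.

To see this, note that finite regret forces the rule to be almost surely exact on each $p_\theta$. By continuity it is then almost surely exact on all of them at once. So a finite combination of the functions $\theta\mapsto e^{\theta^Tx_i}$ equals one on the circle.

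For distinct $x_i$ these functions are linearly independent on the circle. Indeed, continue $\theta=b(\cos z,\sin z)$ to complex $z=u+iy$. Choose $u$ so that the $x_i$ have distinct projections on $(\cos u,\sin u)$. Then a single term dominates as $y\to\infty$.

The rule therefore puts all its weight on the origin. On $F=p_\theta1\{|x|>\delta\}$ it returns zero, although $I\to1$ and $\sigma_\theta^2\to0$ as $\delta\to0$.

### 7.2 A list that needs many evaluations

The threshold in Theorem 5(a) cannot be replaced by a function of $S$ and $\epsilon$ alone.

**Example 2** *Let $A_j=[j-1,j)$ for $1\le j\le m$. Take equal weights, with $p_1=1_{A_1}$ and $p_j\propto1_{A_1}+1_{A_j}/m$ for $j\ge2$.*

Here $S\le2$. A method with finite regret must be exact on $1_{A_1}$ and on each $1_{A_1}+1_{A_j}/m$. Each of the latter differs from $1_{A_1}$ only on $A_j$, and has a different integral. So the run on $1_{A_1}$ must almost surely visit every $A_j$ with $j\ge2$. This forces $n\ge m-1$. The dependence on $m$ in Theorem 5(a) is thus best possible, apart from logarithms.

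### 7.3 The gain from bias

The factor $e$ in Theorem 4 cannot be replaced by a smaller absolute constant.

**Example 3** *Let $p_1,\dots,p_m$ have disjoint supports and equal weights, so that $S=m$.*

Take $r\ge2$ points from each density. If all the values are zero, return zero. Otherwise, pick a density that produced a nonzero value, and return its importance sampling estimate from $n-mr$ fresh points.

Each $F\in\mathcal F$ vanishes almost everywhere off the support of some $p_j$ with $\sigma_j^2=\sigma_*^2$. Let $z$ be the probability under $p_j$ that $F\ne0$. The Cauchy–Schwarz inequality gives $I^2\le z(\sigma_j^2+I^2)$, that is, $(1-z)I^2\le z\sigma_j^2$. The mean squared error is therefore at most

$$\frac{\sigma_j^2}{n-mr}+(1-z)^rI^2\le\sigma_j^2\Big(\frac1{n-mr}+\frac1{e(r-1)}\Big).$$

Optimizing the fraction $mr/n$ gives $\limsup_nR_n'\le(1+\sqrt{m/e})^2$. As $m\to\infty$ this is $(1+o(1))S/e$.

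## References

Anthony, M. & Bartlett, P. L. (1999), *Neural Network Learning: Theoretical Foundations*, Cambridge University Press.

Belomestny, D., Iosipoi, L., Paris, Q. & Zhivotovskiy, N. (2022), Empirical variance minimization with applications in variance reduction and optimal control, *Bernoulli* 28. arXiv:1712.04667.

Brown, L. D. & Purves, R. (1973), Measurable selections of extrema, *Annals of Statistics* 1, 902–912.

Carbery, A. & Wright, J. (2001), Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Mathematical Research Letters* 8, 233–248.

Chen, X. & Price, E. (2019), Active regression via linear-sample sparsification, *Conference on Learning Theory*. arXiv:1711.10051.

Cohen, E. (2015), Multi-objective weighted sampling. arXiv:1509.07445.

Dandapanthula, S., Sadhuka, S., Khan, S., Oberst, M., Ramdas, A. & Chouldechova, A. (2026), How to post-train on a surrogate: envelope sampling mitigates reward hacking. arXiv:2610.11281.

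Haussler, D. (1992), Decision theoretic generalizations of the PAC model for neural net and other learning applications, *Information and Computation* 100, 78–150.

He, H. Y. & Owen, A. B. (2014), Optimal mixture weights in multiple importance sampling. arXiv:1411.3954.

Hesterberg, T. (1995), Weighted average importance sampling and defensive mixture distributions, *Technometrics* 37, 185–194.

Kondapaneni, I., Vévoda, P., Grittmann, P., Skřivan, T., Slusallek, P. & Křivánek, J. (2019), Optimal multiple importance sampling, *ACM Transactions on Graphics* 38(4).

Li, W., Tan, Z. & Chen, R. (2013), Two-stage importance sampling with mixture proposals, *Journal of the American Statistical Association* 108, 1350–1365.

Li, Y., Long, P. M. & Srinivasan, A. (2001), Improved bounds on the sample complexity of learning, *Journal of Computer and System Sciences* 62, 516–527.

Owen, A. & Zhou, Y. (2000), Safe and effective importance sampling, *Journal of the American Statistical Association* 95, 135–143.

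Shtarkov, Y. M. (1987), Universal sequential coding of single messages, *Problems of Information Transmission* 23(3).

van der Vaart, A. W. & Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Veach, E. & Guibas, L. (1995), Optimally combining sampling techniques for Monte Carlo rendering, *SIGGRAPH '95*, 419–428.

Wang, Z. & Li, M. (2026), Protected unbiased sparsification: a sharp Loewner curve. arXiv:2611.15247.
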